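\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bias}{\mathrm{Bias}(\widehat{IG}_m,IG_m)}

\title{\bf An elementary proof of the bias formula for the $m$th Gini index estimator under gamma mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{VSQa} found the exact expectation of the $m$th Gini index estimator for finite gamma mixtures with a common rate. Their proof uses Laplace transforms, and a later one by \citet{VQ} uses the gamma--Dirichlet decomposition. We give a self-contained proof that needs neither tool. The estimator does not depend on the unit of income, and this fact, combined with the inequality $e^v\geqslant 1+v$, disposes of its random denominator in one line. From the formula we also deduce explicit lower and upper bounds of order $1/n$ for the bias.
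\end{abstract}

\noindent\textbf{Keywords.} Gamma mixture, $m$th Gini index, finite-sample bias, scale invariance.

\section{Introduction}

A population made up of several income groups is often described by a finite mixture of gamma distributions \citep{CG}. Its inequality can be summarized by the $m$th Gini index of \citet{GR}, a normalized expected range of $m$ incomes that reduces to the Gini coefficient when $m=2$. The natural estimator of this index has the sample total in its denominator, which is the one obstacle to computing its expectation.

Two methods have been used to handle the denominator. The first writes $1/T=\int_0^\infty e^{-zT}\,\mathrm{d}z$ and computes with Laplace transforms. In this way, \citet{Baydil} proved that the Gini estimator of \citet{Deltas} is unbiased for gamma populations, and \citet{VSa,VSb} treated, respectively, gamma mixtures with $m=2$ and gamma populations with general $m$. \citet{Zou} shortened the single-gamma calculation by exponential tilting. The main theorem of \citet[Theorem~3.4]{VSQa}, also obtained with Laplace transforms, covers every $m$ and every finite gamma mixture with a common rate.

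The second method rests on the independence of a sum of gamma variables and the corresponding proportions \citep{Lukacs}. \citet{Shih} applied it to the Gini coefficient, and \citet{VSQb} to general homogeneous kernels. The work closest to the present paper is that of \citet[Theorem~2.3]{VQ}, who treat mixtures by conditioning on the component labels and then invoking the gamma--Dirichlet decomposition and the aggregation property of the Dirichlet law. This is the simplest earlier proof of the mixture formula known to us.

Our aim is to prove Theorem~3.4 of \citet{VSQa}, for all admissible parameters, directly from the form of the gamma density. We keep the conditioning on labels used by \citet{VQ}, and replace all of the Dirichlet theory by the single inequality \eqref{key}. \citet[Remark~3.6]{VSQa} note, after proving their theorem, that the expectation does not depend on the rate. We show that this observation, made conditionally on the labels, already yields the theorem.

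Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:bias} contains the proof and compares it with the earlier ones. Section~\ref{sec:bounds}, which is not needed for that proof, bounds the bias. Section~\ref{sec:end} offers some final comments.

\section{Preliminaries and definitions}\label{sec:prelim}

We write $\mathrm{Gamma}(\alpha,\lambda)$ for the law with density $\lambda^{\alpha}x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$, $x>0$. For $\lambda=1$, its distribution and survival functions are $\gamma(\alpha,u)/\Gamma(\alpha)$ and $\Gamma(\alpha,u)/\Gamma(\alpha)$, where $\gamma(\cdot,\cdot)$ and $\Gamma(\cdot,\cdot)$ are the lower and upper incomplete gamma functions.

\begin{definition}[Gamma mixture]
Let $\bm\theta$ consist of positive weights $\pi_1,\ldots,\pi_k$ with sum one, shapes $\alpha_1,\ldots,\alpha_k>0$ and a rate $\lambda>0$. Then $\mathrm{GM}(\bm\theta)$ is the law of a variable $X$ obtained by drawing a label $Y$ with $\mathbb{P}(Y=j)=\pi_j$ and then drawing $X$ from $\mathrm{Gamma}(\alpha_Y,\lambda)$.
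\end{definition}

Fix integers $2\leqslant m\leqslant n$, and let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Put
\[
H=\max_{i\leqslant m}X_i-\min_{i\leqslant m}X_i,
\qquad
T=\sum_{i=1}^nX_i,
\qquad
A=\sum_{i=1}^n\alpha_{Y_i},
\qquad
\bm Y=(Y_1,\ldots,Y_n).
\]
Note that $T>0$ and $0\leqslant H\leqslant T$ almost surely.

\begin{definition}[The index and its estimator]
The $m$th Gini index is $IG_m=\E[H]/(m\,\E[X])$, and its estimator is
\begin{equation}\label{estimator}
\widehat{IG}_m
=\frac{(m-1)!}{(n-1)\cdots(n-m+1)}
\sum_{\substack{I\subseteq\{1,\ldots,n\}\\ |I|=m}}
\frac{\max_{i\in I}X_i-\min_{i\in I}X_i}{T}.
\end{equation}
\end{definition}

For a vector $\bm r=(r_1,\ldots,r_k)$ of nonnegative integers, let $|\bm r|=r_1+\cdots+r_k$. When $|\bm r|=m$, we abbreviate
\[
J(\bm r)=\int_0^\infty
\left[1-\prod_{j=1}^k\frac{\gamma^{r_j}(\alpha_j,u)}{\Gamma^{r_j}(\alpha_j)}
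-\prod_{j=1}^k\frac{\Gamma^{r_j}(\alpha_j,u)}{\Gamma^{r_j}(\alpha_j)}\right]\mathrm{d}u.
\]

\section{Expectation and bias of the estimator}\label{sec:bias}

The main result, Theorem~\ref{main}, needs one lemma.

\begin{lemma}\label{lemma}
Let $\bm Z=(Z_1,\ldots,Z_n)$ have independent coordinates $Z_i\sim\mathrm{Gamma}(a_i,1)$, and put $a=\sum_ia_i$ and $W=\sum_iZ_i$. Let $Q=q(\bm Z)$, where $q\geqslant0$ is bounded, measurable, and satisfies $q(t\bm z)=q(\bm z)$ for all $t>0$. Then
\[
\E[QW]=a\,\E[Q].
\]
\end{lemma}

\begin{proof}
For $t>0$, the vector $\bm Z/t$ has independent $\mathrm{Gamma}(a_i,t)$ coordinates, so its density is that of $\bm Z$ multiplied by $t^ae^{-(t-1)\sum_iz_i}$. Since $Q=q(\bm Z/t)\geqslant 0$ and $e^v\geqslant1+v$,
\begin{equation}\label{key}
\E[Q]=\E\bigl[Q\,e^{a\log t-(t-1)W}\bigr]
\geqslant \E[Q]+a\,\E[Q]\log t-(t-1)\,\E[QW].
\end{equation}
Here $\E[QW]$ is finite because $Q$ is bounded. Equality holds at $t=1$, so the right-hand side has a maximum there. Its derivative at $t=1$, which is $a\,\E[Q]-\E[QW]$, is therefore zero.
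\end{proof}

\begin{theorem}[\citealp{VSQa}, Theorem~3.4]\label{main}
For an independent sample of size $n\geqslant m$ from $\mathrm{GM}(\bm\theta)$,
\begin{multline*}
\E[\widehat{IG}_m]
=\frac1m\sum_{|\bm r|=m}\binom{m}{r_1,\ldots,r_k}
\Biggl(\prod_{j=1}^k\pi_j^{r_j}\Biggr)J(\bm r)\\
\times\left[n\sum_{|\bm s|=n-m}\binom{n-m}{s_1,\ldots,s_k}
\Biggl(\prod_{j=1}^k\pi_j^{s_j}\Biggr)
\frac{1}{\sum_{j=1}^k\alpha_j(r_j+s_j)}\right].
\end{multline*}
\end{theorem}

\begin{proof}
Multiplying the sample by $\lambda$ leaves $\widehat{IG}_m$ unchanged, so we may take $\lambda=1$. Each of the $\binom nm$ summands in \eqref{estimator} has the law of $H/T$, whence $\E[\widehat{IG}_m]=(n/m)\,\E[H/T]$.

Given $\bm Y$, the $X_i$ are independent $\mathrm{Gamma}(\alpha_{Y_i},1)$ variables. Lemma~\ref{lemma} with $Q=H/T$ thus gives
\begin{equation}\label{ratio}
\E[H/T\mid\bm Y]=\E[H\mid\bm Y]/A.
\end{equation}

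Let $R_j$ and $S_j$ count the labels equal to $j$ among the first $m$ and the last $n-m$ observations. Then $A=\sum_j\alpha_j(R_j+S_j)$, and the tail formula for the mean gives
\begin{equation}\label{range}
\E[H\mid\bm Y]
=\int_0^\infty\Bigl[\mathbb{P}\Bigl(\max_{i\leqslant m}X_i>u\Bigm|\bm Y\Bigr)
-\mathbb{P}\Bigl(\min_{i\leqslant m}X_i>u\Bigm|\bm Y\Bigr)\Bigr]\mathrm{d}u
=J(\bm R).
\end{equation}
Consequently,
\begin{equation}\label{compact}
\E[\widehat{IG}_m]=\frac nm\,\E\left[\frac{J(\bm R)}{\sum_{j=1}^k\alpha_j(R_j+S_j)}\right].
\end{equation}
The vectors $\bm R$ and $\bm S$ are independent and multinomial, with $m$ and $n-m$ trials and probabilities $\pi_1,\ldots,\pi_k$. Hence \eqref{compact} is the stated formula.
\end{proof}

\begin{corollary}[\citealp{VSQa}, Theorem~2.3 and Corollary~3.7]\label{cor}
Let $\bar\alpha=\sum_j\pi_j\alpha_j$. Then $IG_m=\E[J(\bm R)]/(m\bar\alpha)$, and
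\[
\Bias\equiv\E[\widehat{IG}_m]-IG_m
=\frac1m\,\E\left[J(\bm R)\left(\frac nA-\frac1{\bar\alpha}\right)\right].
\]
In particular, the estimator is unbiased when all the shapes are equal.
\end{corollary}

\begin{proof}
The index is also scale invariant, so take $\lambda=1$. Then $\E[X]=\bar\alpha$, and $\E[H]=\E[J(\bm R)]$ by \eqref{range}. This gives $IG_m$, which we subtract from \eqref{compact}. If the shapes are equal, then $A=n\bar\alpha$.
\end{proof}

\begin{remark}[Origin of the ingredients]
The identity in Lemma~\ref{lemma} is known, since it follows at once from the independence of $Q$ and $W$. The principle behind its proof is also classical: a statistic whose law is free of a parameter is uncorrelated with the score, here $a-W$. The bound $e^v\geqslant1+v$ is used as in the usual proof of Gibbs' inequality, and it spares us from differentiating under the expectation. The fact that an exponential tilt only rescales a gamma sample is used by \citet[Corollary~2]{Zou}. Our contribution is the derivation of Theorem~\ref{main} from these facts alone.
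\end{remark}

\begin{remark}[Comparison with earlier proofs]
The symmetry argument, the tail integral \eqref{range} and the multinomial sums only translate the statement. The substance of the theorem is \eqref{ratio}, and this is where the proofs differ.
\begin{itemize}
\item[(a)] \citet{VSQa} represent $1/T$ as an integral, treat the maximum and the minimum in separate lemmas, compute truncated Laplace transforms, and evaluate the resulting double integrals. The tilting method of \citet{Zou} could be applied given the labels. It would still require the integral representation, Fubini's theorem, the gamma Laplace transform and an integration over all tilts.
\item[(b)] \citet{VQ} use the law of the total, the Dirichlet law of the proportions, their independence, and Dirichlet aggregation. Their argument can be reduced to the independence alone, which makes it very short for a reader who takes that theorem as given. The work then lies in the independence theorem, usually proved by a change of variables to the simplex with its Jacobian, or through the uniqueness theorem for Laplace transforms.
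\item[(c)] The proof above quotes no such theorem. It shows only that $Q$ and $W$ are uncorrelated, which is all that \eqref{ratio} requires. Lemma~\ref{lemma} evaluates no integral, interchanges no limits, and uses the law of neither the total nor the proportions.
\end{itemize}
\end{remark}

\begin{remark}[Other kernels]
Nothing is lost in generality. Let $G=g(X_1,\ldots,X_m)$, where $g$ is measurable, homogeneous of degree one, and satisfies $0\leqslant g(\bm x)\leqslant C\sum_{i\leqslant m} x_i$ for some constant $C$. Applying Lemma~\ref{lemma} to all $n$ observations and to the first $m$, with $\lambda=1$, gives
\[
A\;\E\left[\frac GT\Bigm|\bm Y\right]
=\E[G\mid\bm Y]
=\Biggl(\sum_{i=1}^m\alpha_{Y_i}\Biggr)\E\left[\frac{G}{X_1+\cdots+X_m}\Bigm|\bm Y\right].
\]
Dividing by $A$ and averaging over $\bm Y$ yields, after normalization, Theorem~2.3 of \citet{VQ}, who write the last expectation in Dirichlet notation.
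\end{remark}

\section{Bounds for the bias and asymptotic unbiasedness}\label{sec:bounds}

\citet[Sections~4 and~5]{VSQa} go on to derive an asymptotic lower bound for the bias and, by uniform integrability, its convergence to zero. The standard second-order expansion for ratio estimators gives explicit bounds for every $n$. Define
\[
\sigma^2=\sum_{j=1}^k\pi_j(\alpha_j-\bar\alpha)^2,
\qquad
c=\mathrm{Cov}\bigl(J(\bm R),\alpha_{Y_1}\bigr).
\]
Neither constant depends on $n$.

\begin{proposition}
For every $n\geqslant m$,
\[
-\frac{c}{n\bar\alpha^2}\leqslant\Bias\leqslant\frac{\sigma^2-c}{n\bar\alpha^2}.
\]
In particular, $\widehat{IG}_m$ is asymptotically unbiased.
\end{proposition}

\begin{proof}
Put $D=A/n-\bar\alpha$, so that $\E[D]=0$ and $\E[D^2]=\sigma^2/n$. Inserting the identity $\bar\alpha^2(n/A-1/\bar\alpha)=-D+nD^2/A$ into Corollary~\ref{cor}, we obtain
\[
\bar\alpha^2\,\Bias=-\frac1m\,\E[J(\bm R)D]+\frac nm\,\E\left[\frac{J(\bm R)}{A}\,D^2\right].
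\]
The first term equals $-c/n$, because $J(\bm R)$ is symmetric in $Y_1,\ldots,Y_m$ and independent of the other labels. For the second, \eqref{range} and $0\leqslant H\leqslant X_1+\cdots+X_m$ give $0\leqslant J(\bm R)\leqslant\sum_{i\leqslant m}\alpha_{Y_i}$. The $n$ numbers $\E[\alpha_{Y_i}D^2/A]$ are equal by symmetry, and their sum is $\E[D^2]$. Hence the second term lies between $0$ and $\E[D^2]=\sigma^2/n$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The formula of \citet{VSQa} says that, with unit rate, the total income in the denominator of the estimator may be replaced by the total shape without changing the expectation. We obtained this replacement from scale invariance and one elementary inequality, with no restriction on the shapes, the weights, the number of components or the sample size $n\geqslant m$. The argument also shows the role of the common rate: it makes the likelihood ratio in \eqref{key} a function of the same total that appears in the estimator.

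\begin{thebibliography}{99}

\bibitem[Baydil et~al.(2025)]{Baydil}
Baydil, B., de la Pe\~na, V.~H., Zou, H., and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics \& Probability Letters}, 222:110376.

\bibitem[Chotikapanich and Griffiths(2008)]{CG}
Chotikapanich, D. and Griffiths, W.~E. (2008). Estimating income distributions using a mixture of gamma densities. In \emph{Modeling Income Distributions and Lorenz Curves}. Springer, New York.

\bibitem[Deltas(2003)]{Deltas}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Gavilan-Ruiz et~al.(2024)]{GR}
Gavilan-Ruiz, J.~M., Ruiz-G\'andara, \'A., Ortega-Irizo, F.~J., and Gonzalez-Abril, L. (2024). Some notes on the Gini index and new inequality measures: the $n$th Gini index. \emph{Stats}, 7:1354--1365.

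\bibitem[Lukacs(1955)]{Lukacs}
Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics}, 26:319--324.

\bibitem[Shih(2025)]{Shih}
Shih, J.-H. (2025). Expectations of some ratio-type estimators under the gamma distribution. arXiv:2505.05080.

\bibitem[Vila and Quintino(2026)]{VQ}
Vila, R. and Quintino, F. (2026). Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025a)]{VSa}
Vila, R. and Saulo, H. (2025a). Bias in Gini coefficient estimation for gamma mixture populations. arXiv:2503.00690.

\bibitem[Vila and Saulo(2025b)]{VSb}
Vila, R. and Saulo, H. (2025b). The $m$th Gini index estimator: Unbiasedness for gamma populations. arXiv:2504.19381.

\bibitem[Vila et~al.(2026a)]{VSQa}
Vila, R., Saulo, H., and Quintino, F. (2026a). Income inequality estimation with gamma mixtures. arXiv:2607.05763.

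\bibitem[Vila et~al.(2026b)]{VSQb}
Vila, R., Saulo, H., and Quintino, F. (2026b). Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\bibitem[Zou et~al.(2025)]{Zou}
Zou, H., Yao, H., and de la Pe\~na, V.~H. (2025). A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428.

\end{thebibliography}

\end{document}
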